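# A short convergence proof for the exchange method with refined subproblems for convex semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-infinite program (SIP) has finitely many variables and infinitely many constraints. Gomoto, Yamashita, Okuno and Hayashi introduced an exchange method for convex SIPs whose subproblems use quadratic models in the index variable. They proved that it stops for every positive tolerance, and that its outputs tend to the optimum as the tolerance tends to zero. We give a shorter proof under their assumptions: a strictly convex objective on a compact convex set, convex subproblems, a Slater point, and a Lipschitz condition at that point and at the optimum. The proof of termination takes the minimum of one continuous function over one compact set. It uses neither subsequences nor any information on step lengths. It also bounds the number of iterations independently of all choices made by the algorithm.

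## 1 Introduction

Semi-infinite programs arise when an inequality must hold for a continuum of parameter values, as in Chebyshev approximation and optimal control [4]. We consider the convex problem

$$
\mathrm{CSIP}:\qquad \underset{x\in X}{\text{minimize}}\ \ f(x)\qquad \text{subject to}\ \ g(x,t)\le 0\quad \forall t\in T. \tag{1.1}
$$

Here $X\subseteq\mathbb R^n$ is convex and $T\subseteq\mathbb R^m$ is a nonempty compact polyhedron. The function $f$ is continuous and convex on $X$. The function $g$ is convex in $x$, and both $g$ and $\nabla_t g$ are continuous on $X\times T$.

An exchange method solves a subproblem built from finitely many indices $t$, adds a violated index, and discards indices that are no longer needed. The analysis of such deletions goes back to Topkis [9] and Eaves and Zangwill [2] for cutting-plane methods, and to Blankenship and Falk [1] for SIPs. Later exchange methods include [5, 11]. Gomoto, Yamashita, Okuno and Hayashi [3] refined the subproblem by replacing each selected constraint with a quadratic model in $t$. Their main result is finite termination [3, Theorem 3.1], together with convergence to the optimum [3, Theorems 3.2 and 3.4]. We prove all three statements.

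The difficulty is that a discarded constraint may be violated again. The usual remedy is to study the distance between consecutive iterates.

- In [3], a Lipschitz estimate bounds this distance from below. A differentiability theorem for max-functions and a computation with the KKT conditions then show that the objective values converge. Finally, a convergent subsequence of pairs of iterates contradicts strict convexity.
- The simplest earlier argument we know is the one given by Schmid and Poursanidis [8, Lemmas 3.3 and 3.4] for the unrefined subproblem, specialized to exact solutions. It uses midpoints instead of derivatives and has three stages. First, the objective values are shown to converge. Second, a sub-subsequence argument shows that consecutive iterates have a common limit. Third, a convergent subsequence of violated indices is extracted in order to pass to the limit in the constraints.

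Our proof replaces these stages by one observation. The triples $(x,y,t)$ such that $x$ violates constraint $t$ by at least $\gamma>0$, while $y$ satisfies it, form a compact set on which $x\ne y$. On this set the midpoint inequality for a strictly convex $f$ holds with a fixed margin. Every iteration therefore raises $f$ by a fixed amount, and the iterations can be counted.

The ingredients are classical. Measuring progress at the midpoint of consecutive iterates is the device of [8], and to our knowledge it originates with Topkis [9], who used a uniform modulus of convexity. Combining strict improvement with compactness is the principle of Zangwill's convergence theory [10, 2]. Our contribution is to apply compactness directly to the set of triples, so that no modulus, step length or limit of iterates is needed.

Section 2 states the assumptions and proves the elementary facts about the subproblem. Section 3 recalls the algorithms and proves the convergence theorems. Section 4 contains closing remarks.

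## 2 Basic properties of $\mathrm{SP}_{\rm new}(E)$

Fix $L>0$. For $x\in X$ and $s\in T$, put

$$
\hat g(x,s):=\max_{t\in T}\Big\{g(x,s)+\nabla_t g(x,s)^\top(t-s)-\frac L2\|t-s\|^2\Big\},
\qquad G(x):=\max_{t\in T}g(x,t). \tag{2.1}
$$

Both functions are continuous in $x$, being maxima of jointly continuous functions over a compact set. For a finite set $E\subseteq T$, the refined subproblem of [3] is

$$
\mathrm{SP}_{\rm new}(E):\qquad \text{minimize } f \text{ over }\ \mathcal F(E):=\{x\in X\mid \hat g(x,s)\le 0\ \ \forall s\in E\}.
$$

The following hypotheses are in force throughout. They are Assumptions A–C of [3], regrouped.[^1]

**Assumption A**

(i) *$X$ is compact and $f$ is strictly convex on $X$.*

(ii) *CSIP (1.1) has an optimum $x^*$, and some $x_0\in X$ satisfies $g(x_0,t)<0$ for all $t\in T$.*

(iii) *The maps $\nabla_t g(x^*,\cdot)$ and $\nabla_t g(x_0,\cdot)$ are $L$-Lipschitz on $T$.*

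(iv) *$\hat g(\cdot,s)$ is convex on $X$ for every $s\in T$.*

By strict convexity, $x^*$ is the only optimum. We write $f^*:=f(x^*)$. By (i) and (iv), each $\mathcal F(E)$ is compact and convex.

The two propositions below are standard, and we include their proofs for completeness. The first rests on the usual quadratic bound for a function with Lipschitz gradient, as in [3, Section 2].

**Proposition 2.1** *For all $x\in X$ and $s\in T$,*

$$
g(x,s)\le \hat g(x,s),\qquad \hat g(x^*,s)\le 0,\qquad \hat g(x_0,s)<0 .
$$

**Proof** For the first inequality, take $t=s$ in (2.1). For the others, let $z\in\{x^*,x_0\}$, $t\in T$ and $d:=t-s$. The function

$$
\varphi(\theta):=g(z,s+\theta d)-\theta\,\nabla_t g(z,s)^\top d+\frac L2\theta^2\|d\|^2\qquad(0\le\theta\le1)
$$

has nonnegative derivative by Assumption A(iii). Hence $\varphi(0)\le\varphi(1)$, that is,

$$
g(z,s)+\nabla_t g(z,s)^\top d-\frac L2\|d\|^2\le g(z,t).
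$$

Maximizing over $t$ gives $\hat g(z,s)\le G(z)$. Finally, $G(x^*)\le0$ and $G(x_0)<0$. ∎

In particular $x^*\in\mathcal F(E)$, so $\mathrm{SP}_{\rm new}(E)$ has a solution $v$, and $f(v)\le f^*$. A *Lagrange multiplier* for this problem is a family of numbers $\lambda(s)\ge0$ $(s\in E)$ such that

$$
f(v)\le \ell(x):=f(x)+\sum_{s\in E}\lambda(s)\,\hat g(x,s)\qquad\forall x\in X. \tag{2.2}
$$

A convex program with finitely many inequality constraints has such a multiplier whenever its optimal value is finite and some point of its domain satisfies all constraints strictly [7, Corollary 28.2.1]. Here $x_0$ is such a point. We use this fact only to know that Step 2 below can be executed.

Definition (2.2) includes the multipliers of [3], which are specified by the KKT conditions. Those conditions give $\ell(v)=f(v)$ and $\nabla\ell(v)^\top(x-v)\ge0$ for all $x\in X$, so (2.2) follows from the convexity of $\ell$.

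**Proposition 2.2** *Let $v$ solve $\mathrm{SP}_{\rm new}(E)$ with Lagrange multiplier $\lambda$, and let $E':=\{s\in E\mid\lambda(s)\neq0\}$. Then $v$ also solves $\mathrm{SP}_{\rm new}(E')$.*

**Proof** We have $v\in\mathcal F(E)\subseteq\mathcal F(E')$. For $x\in\mathcal F(E')$, every term of the sum in (2.2) is nonpositive, so $f(v)\le f(x)$. ∎

## 3 Algorithms and their convergence

### 3.1 The algorithm with a fixed tolerance

The following is Algorithm 1 of [3]. The Euclidean projection onto $T$ is denoted by $P_T$.

**Algorithm 1**

**Step 0:** Take a tolerance $\gamma>0$ and a finite set $E_0\subseteq T$. Let $v^0$ solve $\mathrm{SP}_{\rm new}(E_0)$, and put $r:=0$.

**Step 1:** If $G(v^r)\le\gamma$, stop and return $v^*(\gamma):=v^r$ and $E_{\rm last}:=E_r$. Otherwise pick any $t^r\in T$ with $g(v^r,t^r)>\gamma$, and put

$$
\overline E_{r+1}:=E_r\cup\{t^r\}\cup\big\{P_T\big(s+\tfrac1L\nabla_t g(v^r,s)\big)\ \big|\ s\in E_r\big\}.
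$$

**Step 2:** Compute the solution $v^{r+1}$ of $\mathrm{SP}_{\rm new}(\overline E_{r+1})$ and a Lagrange multiplier $\lambda^{r+1}$.

**Step 3:** Put $E_{r+1}:=\{s\in\overline E_{r+1}\mid\lambda^{r+1}(s)\ne0\}$, increase $r$ by one, and go to Step 1.

We now prove the main theorem.

**Theorem 3.1** *Let Assumption A hold and let $\gamma>0$. There is an $\varepsilon>0$, depending only on $f,g,X,T$ and $\gamma$, such that Algorithm 1 stops at an index*

$$
r\le \frac{f^*-\min_X f}{\varepsilon}.
$$

*Its output satisfies $f(v^*(\gamma))\le f^*$.*

**Proof** The set

$$
K:=\{(x,y,t)\in X\times X\times T\mid g(x,t)\ge\gamma,\ \ g(y,t)\le0\}
$$

is compact, and $x\ne y$ at each of its points. Since $f$ is continuous and strictly convex, there is an $\varepsilon>0$ such that

$$
f(x)+f(y)-2f\Big(\frac{x+y}2\Big)\ge\varepsilon\qquad\forall (x,y,t)\in K. \tag{3.1}
$$

(Take the minimum of the left side over $K$, or $\varepsilon=1$ if $K$ is empty.)

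Each iterate $v^r$ minimizes $f$ over $\mathcal F(E_r)$, by Step 0 or Proposition 2.2. In particular, $f(v^r)\le f^*$.

Suppose that the algorithm does not stop at index $r$. Since $t^r\in\overline E_{r+1}$, we have $g(v^{r+1},t^r)\le\hat g(v^{r+1},t^r)\le0$, so $(v^r,v^{r+1},t^r)\in K$. Since $E_r\subseteq\overline E_{r+1}$, the convex set $\mathcal F(E_r)$ contains $v^{r+1}$, and hence also the midpoint of $v^r$ and $v^{r+1}$. By (3.1) and the minimality of $v^r$,

$$
f(v^{r+1})\ \ge\ 2f\Big(\frac{v^r+v^{r+1}}2\Big)-f(v^r)+\varepsilon\ \ge\ f(v^r)+\varepsilon .
$$

Thus every index $r$ that is reached satisfies $\min_X f+r\varepsilon\le f(v^r)\le f^*$. ∎

The same compactness principle gives [3, Theorem 3.2].

**Theorem 3.2** *Under Assumption A, $v^*(\gamma)\to x^*$ as $\gamma\to0$, uniformly over $E_0$ and over all choices made in Algorithm 1.*

**Proof** Fix $\rho>0$. The compact set

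$$
S:=\{x\in X\mid f(x)\le f^*,\ \ \|x-x^*\|\ge\rho\}
$$

contains no feasible point of (1.1), because $x^*$ is the only optimum. Hence there is a $c>0$ with $G\ge c$ on $S$. If $\gamma<c$, the stopping rule gives $v^*(\gamma)\notin S$. Since $f(v^*(\gamma))\le f^*$, this forces $\|v^*(\gamma)-x^*\|<\rho$. ∎

### 3.2 The algorithm with tolerances tending to zero

The following is Algorithm 3 of [3]. We leave out its optional stopping test, so that it generates an infinite sequence.

**Algorithm 2**

**Step 0:** Take a finite set $T_0\subseteq T$ and positive numbers $\gamma_k\to0$. Put $k:=0$.

**Step 1:** Run Algorithm 1 with tolerance $\gamma_k$ from the set $T_k$. Call its outputs $x^{k+1}$ and $T_{k+1}$. Increase $k$ by one and repeat this step.

Its global convergence, which is [3, Theorem 3.4], is now immediate.

**Theorem 3.3** *Under Assumption A, the sequence $\{x^k\}$ of Algorithm 2 is well defined and converges to the unique optimum $x^*$ of CSIP (1.1).*

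**Proof** Each call of Algorithm 1 stops by Theorem 3.1, and $x^{k+1}=v^*(\gamma_k)\to x^*$ by Theorem 3.2. ∎

## 4 Conclusion

Under the assumptions of [3], finite termination of the refined exchange method follows from the single inequality (3.1). The proof needs no derivative with respect to $x$. The set $K$ is defined without reference to the algorithm, so the iteration bound is the same for every initial set, every choice of violated indices and multipliers, and every $L$ satisfying Assumption A.

The constant $\varepsilon$ comes from compactness, and we claim no explicit rate. For strongly convex objectives, constraints linear in $x$ and the unrefined subproblem, explicit rates that allow deletion of constraints are proved in [6].

[^1]: Assumption C(iii) of [3] says that $X$ is bounded, and the proof of Proposition 3.1 there uses it as compactness. We do the same. Without closedness the algorithm may be undefined. For $X=(0,2]$, $T=[-1,1]$, $f(x)=x^2$, $g(x,t)=t-x$ and $L=1$, all the other hypotheses hold, but $\mathcal F(\{-1\})=X$ and $\mathrm{SP}_{\rm new}(\{-1\})$ has no solution.
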